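\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ph}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\step}[1]{\medskip\noindent\underline{#1}}
\newcommand{\proof}{\noindent{\it Proof. }}
\newcommand{\qed}{\hfill$\blacksquare$\medskip}

\title{\LARGE\bf Optimal feeding across metabolic phases:\\ a finite-dimensional reduction for one substrate\\ and an arbitrary network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In dynamic flux balance analysis the rates of a bioreactor are outputs of a linear program, so the dynamics changes form from one metabolic phase to the next. We study this hybrid control system across all its phases. For one limiting substrate, an arbitrary metabolic network, and an analytic uptake rate with positive derivative with respect to the amount fed, we prove that every reachable state can be reached, at the same time, by finitely many arcs. On each arc the feed is off, is maximal, or holds the cells on the boundary between two phases. The number of arcs is bounded uniformly on compact sets. Hence, when trajectories stay in a compact set, all problems with terminal cost and terminal constraints are finite dimensional. For two substrates the result fails: we give a two-phase network and an open set of initial conditions from which maximizing biomass, under constant glucose feed, requires infinitely many changes of phase.
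\end{abstract}

\section{Introduction}

The output of a fed-batch fermentation depends strongly on how the culture is fed. Dynamic flux balance analysis predicts this dependence from the metabolic network of the microorganism \cite{MED,HHM}. Concentrations in the medium determine uptake rates, and a linear program converts these into rates of growth and production. The conversion is piecewise affine. Its pieces are the metabolic \emph{phases}, such as respiration and overflow to ethanol, and choosing a feeding strategy largely means choosing which phases to visit and when.

Ghezzi and Piccoli \cite{GP} formulated ethanol maximization for this model as a hybrid optimal control problem, with one location for each phase. They identified the reduction to a finite-dimensional problem as a basic goal. Their analysis takes place inside one location. There, for one input and rates that increase with uptake, they proved that optimal controls are bang-bang, possibly with infinitely many switchings. They left the passage between locations open.

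This passage is the main difficulty. Hybrid maximum principles \cite{GaP,Sus99} apply to a trajectory that changes location finitely many times, and second order tests such as \cite{AM} start from finitely many arcs. Neither excludes an accumulation of phase changes. Moreover, the product flux need not be a concave or monotone function of uptake, and near a convex corner oscillating between two phases is profitable.

Our main result, Theorem~\ref{main}, gives the reduction for one limiting substrate and every network. The uptake rate is assumed analytic, with positive derivative with respect to the amount fed; this includes the kinetics of \cite{GP}, with ethanol inhibition and growing volume. We show that any trajectory in a given compact set can be replaced, without changing its endpoints or its duration, by one with at most $N$ arcs. Each arc is bang or \emph{sliding}, that is, it keeps uptake at a boundary between phases. The number $N$ depends on the system and on the compact set, but not on the cost or the target. No genericity, convexity or transversality assumption on trajectories is needed. For analytic costs and subanalytic constraints it follows that the value and suitable optimal switching times are piecewise analytic (Corollary~\ref{cor}). Theorem~\ref{two} shows that the restriction to one substrate is necessary.

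Feeding at the critical rate where overflow begins is a familiar strategy \cite{Val}, and it has been studied with the maximum principle for a specific overflow model \cite{MG}. Theorem~\ref{main} says that, in our setting, such arcs and bang arcs suffice for every network. The closest mathematical result is Sussmann's bang-bang theorem with bounds on the number of switchings \cite{Sus79}, which concerns analytic dynamics. We take from it the triangular systems of differential inequalities used below, and the idea that a uniform bound leads to subanalyticity. Finiteness theorems for nonsmooth problems are known for separated continuous linear programs \cite{Pul} and for uncontrolled conewise linear systems \cite{CPS}; our problem is nonlinear, nonconvex and controlled. Excluding long switching sequences by the index of the second variation goes back to Agrachev and Gamkrelidze \cite{AG}. The new ingredient here is a reduction of any extremal with many phase changes in a short time to a planar system with four monomial coefficients, on which that index can be estimated uniformly.

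Section~\ref{sec2} introduces the model. Section~\ref{sec3} collects the necessary conditions and three lemmas, and then treats one substrate in Section~\ref{single} and two in Section~\ref{multi}. Section~\ref{concl} discusses the consequences.

\section{Problem formulation}\label{sec2}

Let $V$ be the volume, $G$ and $E$ the concentrations of glucose and ethanol, and $X$ the \emph{total} biomass. The single-input model of \cite{GP} is
\begin{equation}\label{gp}
\begin{gathered}
\dot V=F,\qquad \tfrac{d}{dt}(VG)=Fu-vX,\qquad \tfrac{d}{dt}(VE)=v_e(v)X,\qquad \dot X=\mu(v)X,\\
v=v_{\max}\frac{G}{k_g+G}\,\frac1{1+E/k_e},
\end{gathered}
\end{equation}
with positive constants and a measurable control $u(t)\in[0,1]$. The growth rate is
\begin{equation}\label{lp}
\mu(v)=\max\{w\cdot\bar v\mid S\bar v=0,\ 0\le\bar v\le\tilde v,\ \bar v_g=v\},
\end{equation}
and $v_e(v)$ is the largest ethanol flux among the maximizers. The network $(S,w,\tilde v)$ is arbitrary.

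The program \eqref{lp} is feasible for $v$ in an interval $[0,v^\sharp]$. The value of a bounded linear program is a continuous piecewise affine function of its right-hand side, on the set where it is feasible. This applies to $\mu$, and then to $v_e$, which is the value of a program with right-hand side $(v,\mu(v))$. We extend both functions to $\R$ by constants.

We work with the more general system
\begin{equation}\label{sys}
\dot U=u,\qquad \dot y=X\,\Gamma(v),\qquad v=k(t,U,y),\qquad u\in[0,1],
\end{equation}
where $y\in\R^n$, $X=y_1$, and $U$ is the amount fed. The state is $\omega=(t,U,y)$. We assume the following.
\begin{itemize}
\item[(H1)] $\Gamma:\R\to\R^n$ is continuous and piecewise affine, with finitely many breakpoints.
\item[(H2)] $k$ is real analytic on an open set $\Omega\subset\R^{n+2}$, and $X>0$, $\partial_Uk>0$ on $\Omega$.
\end{itemize}
Model \eqref{gp} is obtained with $y=(X,VE,VG-FU,V-Ft)$, $\Gamma=(\mu,v_e,-v,0)$ and
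$\Omega=\{V>0,\ X>0,\ G>-k_g,\ E>-k_e\}$.
System \eqref{sys} also allows any number of inhibiting products. Kinetic parameters can be included as constant components of $y$.

The closed intervals into which the breakpoints divide $\R$ are the \emph{phases}. We fix a closed interval $\mathcal I$ of allowed uptake rates and count its finite endpoints among the breakpoints. A trajectory is \emph{admissible} if $v\in\mathcal I$ along it. For \eqref{gp} we take $\mathcal I=[0,v^\sharp]$.

\begin{definition}
A \emph{bang arc} is a piece of trajectory on which $u\equiv0$ or $u\equiv1$ and $v$ stays in one phase. A \emph{sliding arc} is a piece on which $v$ is constantly equal to a breakpoint. A trajectory is \emph{$N$-simple} if it is a concatenation of at most $N$ such arcs.
\end{definition}

On a sliding arc at the breakpoint $v_j$, differentiating $k=v_j$ gives the analytic feedback
\begin{equation}\label{slide}
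u=-\frac{\partial_tk+X\,\partial_yk\cdot\Gamma(v_j)}{\partial_Uk}.
\end{equation}
Thus an $N$-simple trajectory is determined by its initial point and by the types and durations of its arcs.

Let $T>0$, let $\mathcal D\subset\Omega\cap\{t=0\}$ be compact, let $\mathcal T$ be closed and let $\psi$ be continuous on $\Omega$. For $\omega^0\in\mathcal D$ we consider the problem
\begin{equation}\label{ocp}
\max\{\psi(\omega(t_f))\mid \omega(\cdot)\text{ admissible},\ \omega(0)=\omega^0,\ t_f\le T,\ \omega(t_f)\in\mathcal T\}
\end{equation}
under the following assumption.
\begin{itemize}
\item[(H3)] The admissible trajectories from $\mathcal D$ of duration at most $T$ lie in one compact set $K\subset\Omega$.
\end{itemize}
For \eqref{gp} with $E(0)\ge0$ this is automatic, since $G\geq0$ on admissible trajectories, $v_e\ge0$, and the rates are bounded. The problem of \cite{GP} is the case $\psi=VE$, with $\mathcal T$ prescribing $t$ and $U$.

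\begin{proposition}\label{exist}
Assume (H1)--(H3). If \eqref{ocp} is feasible, then it has a solution.
\end{proposition}

\proof Along a subsequence of a maximizing sequence, the final times converge, the trajectories converge uniformly and the controls converge weakly$^*$. The dynamics is continuous and affine in $u$, so the limit is a trajectory. The constraints are closed and $\psi$ is continuous.\qed

\section{Analysis of extremal trajectories}\label{sec3}

Consider a system $z'=f(s,z,u)$ in $\R^d$, locally Lipschitz and affine in $u\in[0,1]$. A \emph{boundary trajectory} is one whose endpoint lies on the boundary of the set reachable from the same initial point over the same time interval. Flows are open maps, so restrictions of boundary trajectories are boundary trajectories. We use two classical results.

\begin{itemize}
\item[(MP)] \cite[Theorem 5.1.2]{Cl}. Along a boundary trajectory there is a nowhere vanishing, absolutely continuous covector $\lambda$ such that, almost everywhere, $-\lambda'$ belongs to the generalized gradient of $\lambda\cdot f$ with respect to $z$, and $u$ maximizes $\lambda\cdot f$.
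\item[(OM)] \cite[Theorem 20.3]{AS}. Let $\mathcal E$ be a smooth map from a neighborhood of $0\in\R^m$ to $\R^d$ that is not locally open at $0$. Then there is $\lambda\neq0$ with $\lambda D\mathcal E(0)=0$ such that the positive index of $\lambda D^2\mathcal E(0)$ on $\ker D\mathcal E(0)$ is less than the corank of $D\mathcal E(0)$. In particular its positive index on $\R^m$ is at most $d-1$.
\end{itemize}

We shall argue by contradiction along sequences. We omit the index of the sequence and pass to subsequences without comment. Constants $c,C>0$ and those in $O(\cdot)$ do not depend on the index, and $o(1)$ tends to zero uniformly on the interval considered.

Fix an integer $r$. A function $w$ is \emph{driven by} a continuous function $\xi$ if there are absolutely continuous functions $w_0=w,w_1,\dots,w_{r-1}$ such that, with $w_r=0$,
\begin{equation}\label{chain}
w_j'=w_{j+1}+O(|\xi|+|w_0|+\dots+|w_j|),\qquad 0\le j<r.
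\end{equation}
This notion is invariant under reflection of time: replace $w_j$ by $(-1)^jw_j$. We write $\|\cdot\|_s$ for the supremum norm on $[0,s]$.

\begin{lemma}\label{taylor}
Let $w$ be driven by $\xi$ on a sufficiently short interval $[0,h]$. Set
$$\pi(s)=\sum_jw_j(0)\frac{s^j}{j!},\qquad \pi^*(s)=\sum_j|w_j(0)|\frac{s^j}{j!}.$$
\begin{itemize}
\item[(a)] We have $\|w-\pi\|_s\le Cs(\pi^*(s)+\|\xi\|_s)$.
\item[(b)] Suppose that $\xi$ is absolutely continuous, $\xi(0)=0$, and $\pm\xi'\le C(|w|+|\xi|)$ for one fixed choice of sign. Then $|w(s)-\pi(s)|\le Cs(\pi^*(s)+|\xi(s)|)$.
\end{itemize}
\end{lemma}

\proof Put $\tilde w_j(\sigma)=s^jw_j(s\sigma)$ for $\sigma\in[0,1]$, and $M=\max_j\sup|\tilde w_j|$. Then
$\tilde w_j'=\tilde w_{j+1}+O(s(M+\|\xi\|_s))$. So $(\tilde w_j)$ differs by $O(s(M+\|\xi\|_s))$ from the polynomial solution of the unperturbed system with the same initial values. For small $s$ this gives $M\le C(\pi^*(s)+s\|\xi\|_s)$, and then (a).

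For (b), take the plus sign. Integrating over $[0,\sigma]$ bounds $\xi(\sigma)$ from above, and integrating over $[\sigma,s]$ bounds it from below. Hence $\|\xi\|_s\le|\xi(s)|+Cs(\|w\|_s+\|\xi\|_s)$. By (a), $\|\xi\|_s\le C(|\xi(s)|+s\pi^*(s))$. Substitute this in (a).\qed

We call $\pi$ the \emph{polynomial of $w$} at the base point $0$. A \emph{rich interval} is a sequence of intervals whose lengths tend to zero, each carrying a finite set of marked points whose number tends to infinity. Subintervals inherit the marks. The next lemma combines Ramsey's theorem with the standard fact that a polynomial is close to a monomial away from finitely many scales (see, for instance, \cite{CRW}).

\begin{lemma}\label{select}
Let $J$ be rich and let $\nu$ be an integer. After a translation and possibly a reflection of time, $J$ has a rich subinterval $J_0=[0,d_1]$ with the following property. For any list of at most $\nu$ monomials of degree less than $r$, whose coefficients may depend on the index, there is a rich $J_1\subset J$ such that $(\min J_1)/d_1\to+\infty$ and, on $J_1$, the ratio of the moduli of any two nonzero monomials of different degrees tends uniformly to $0$ or to $\infty$.
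\end{lemma}

\proof If there are $M$ marks, keep one in every $\lfloor\sqrt M\rfloor$. Any interval between two kept points is rich. Color a triple $s<s'<s''$ of kept points according to whether $s''-s'\ge s'-s$. By Ramsey's theorem there are monochromatic sets of cardinality tending to infinity. In such a set the distances to one of the two extreme points at least double from each point to the next. Translating, reflecting and thinning out, we obtain kept points $0<d_1<\dots<d_{3\nu^2+4}$ with $d_{i+1}\ge Rd_i$ and $R\to\infty$.

Two nonzero monomials of different degrees have equal moduli at exactly one positive point. One of the $\nu^2+1$ disjoint intervals $(d_{i-1},d_{i+2})$, $i=2,5,\dots,3\nu^2+2$, contains no such point. On the corresponding $J_1=[d_i,d_{i+1}]$ each ratio is at least $R$ throughout or at most $1/R$ throughout.\qed

Suppose the list contains the terms of a polynomial $\pi$. Its \emph{dominant term} $m$ is the term of largest modulus on $J_1$, with $m=0$ if $\pi=0$. For $s_0\in J_0$ and $s\in J_1$ we have
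\begin{equation}\label{dom}
\pi(s-s_0)=(1+o(1))\,m(s),\qquad \pi^*(s-s_0)\le2|m(s)|.
\end{equation}
As a first application we recover a weak form of a lemma from \cite{Sus79}.

\begin{lemma}\label{zeros}
There are $h_0>0$ and $n_0$, depending only on $r$ and the constant in \eqref{chain}, such that a function driven by $0$ on an interval of length at most $h_0$ either vanishes identically or has at most $n_0$ zeros.
\end{lemma}

\proof Otherwise the zeros of a sequence of nonzero such functions mark a rich interval. By Lemma~\ref{taylor}(a) and \eqref{dom}, $w=(1+o(1))m$ on $J_1$. Since $w$ has a zero there, $m=0$. So all $w_j(0)$ vanish, and $w\equiv0$ by Gronwall's inequality.\qed

\subsection{Single-input case}\label{single}

\begin{theorem}\label{main}
Assume (H1) and (H2). For every compact set $K\subset\Omega$ there is an integer $N$ with the following property. For each trajectory of \eqref{sys} contained in $K$ there is an $N$-simple trajectory with the same initial and final values of $(t,U,y)$. If the first trajectory is admissible, the second can be chosen admissible.
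\end{theorem}

The replacement takes the same time, uses the same amount of substrate, and yields the same amounts of biomass and of every product.

\begin{corollary}\label{cor}
Assume (H1)--(H3).
\begin{itemize}
\item[(a)] There is $N$, independent of $\omega^0\in\mathcal D$, $\psi$ and $\mathcal T$, such that \eqref{ocp} has an $N$-simple solution whenever it is feasible.
\item[(b)] Suppose also that $\mathcal D$ and $\mathcal T$ are subanalytic and $\psi$ is analytic. Then the set of $\omega^0$ for which \eqref{ocp} is feasible is a finite union of analytic submanifolds. On each of them the value is analytic, and there are optimal trajectories with a fixed sequence of arc types whose durations are analytic in $\omega^0$.
\end{itemize}
\end{corollary}

\noindent{\it Proof of Theorem~\ref{main}.}
Add to $y$ a component with derivative $X\,\mathrm{dist}(v,\mathcal I)$ and initial value $0$. It ends at $0$ exactly when the trajectory is admissible. So the last assertion follows from the first.

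Step 1 gives a four-dimensional local model and perturbs it to remove singular arcs inside the phases. Step 2 reduces the study of boundary trajectories to counting phase changes. Steps 3--6 show that many phase changes force an oscillation with almost constant coefficients. Steps 7 and 8 exclude it by a second variation. Step 9 passes to all reachable points and removes the perturbation.

\step{Step 1. Local model.}
Fix $\omega_*=(t_*,U_*,y_*)\in K$ and $v_*=k(\omega_*)$. If $v_*$ is a breakpoint, set $x=v-v_*$. Otherwise set $x=v-v_*+1$; then $x>0$ near $\omega_*$, and all statements below about zeros of $x$ are void. With $x_\pm=\max(\pm x,0)$, near $\omega_*$ we have
$$\Gamma(v)=\Gamma_0+x_+\Gamma_++x_-\Gamma_-$$
for constant vectors $\Gamma_0,\Gamma_\pm$. By (H2), $(t,x,y)$ are analytic coordinates there.

Along a trajectory starting near $\omega_*$ with $y=y^0$, use the new time $s=\int X\,dt$ and put $I_\pm=\int x_\pm\,ds$. Then $y=y^0+s\Gamma_0+I_+\Gamma_++I_-\Gamma_-$. The vector $z=(x,I_+,I_-,t)$ solves the following system with $\eps=0$:
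\begin{equation}\label{local}
x'=g(s,z,u),\qquad I_\pm'=x_\pm+\eps t,\qquad t'=\frac1{X_\eps},\qquad X_\eps=y_1^0+\mu_0s+\mu_+I_++\mu_-I_-.
\end{equation}
Here $\mu_0=(\Gamma_0)_1$, $\mu_\pm=(\Gamma_\pm)_1+\eps$, and
$$g=\frac{\partial_tk+u\,\partial_Uk}{y_1}+\partial_yk\cdot\Gamma(v)$$
does not depend on $\eps$. The function $g$ is continuous, and it coincides with an analytic function on each of the sets $x\ge0$ and $x\le0$. Also $\beta=\partial_ug\ge c$. Conversely, solutions with $\eps=0$ and $I_\pm(0)=0$ give trajectories of \eqref{sys}.

Write \eqref{local} as $z'=f(s,z,u)$. For this system a bang arc has $u\equiv0$ or $u\equiv1$ together with $x\ge0$ or $x\le0$, and a sliding arc has $x\equiv0$. We keep $(s,z,y^0,\eps)$ in a small neighborhood of the point corresponding to $\omega_*$ and $\eps=0$. For small $\eps\ne0$ both $\mu_\pm$ are nonzero. All constants below are uniform in $y^0$ and $\eps$. Steps 2--8 prove the following.

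\medskip\noindent{\bf Claim.} {\it There are $h>0$ and $N_0$ such that, for all small $\eps\neq0$, every boundary trajectory of \eqref{local} of duration at most $h$ is $N_0$-simple. So is every trajectory of such duration with $u\equiv0$.}

\step{Step 2. Extremal equations.}
Let $\lambda=(\ph,A,B,\Lambda)$ be a covector as in (MP). Put $P=g|_{x=0,u=1}$ and $Q=-g|_{x=0,u=0}$, so that $P+Q\ge c$. At $x=0$ the generalized gradient is the segment between the two one-sided gradients. Hence
\begin{equation}\label{planar}
x'=uP-(1-u)Q+O(|x|),\qquad \ph'=(1-\theta)B-\theta A+O(|\ph|),
\end{equation}
where $u,\theta\in[0,1]$ satisfy
\begin{equation}\label{relay}
u=1\text{ if }\ph>0,\quad u=0\text{ if }\ph<0,\qquad \theta=1\text{ if }x>0,\quad\theta=0\text{ if }x<0.
\end{equation}
The other adjoint equations are
\begin{equation}\label{adj}
A'=\frac{\mu_+\Lambda}{X_\eps^2}+O(|\ph|),\qquad B'=\frac{\mu_-\Lambda}{X_\eps^2}+O(|\ph|),\qquad \Lambda'=-\eps(A+B)+O(|\ph|).
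\end{equation}

\emph{The functions $A$ and $B$ are driven by $\ph$.} For $A$, set $A_1=\mu_+\Lambda/X_\eps^2$ and $A_2=-\eps\mu_+(A+B)/X_\eps^2$. Then
$$A'=A_1+O(|\ph|),\qquad A_1'=A_2+O(|\ph|+|A_1|),\qquad A_2'=O(|\ph|+|A_1|+|A_2|).$$
For $B$, replace $\mu_+$ by $\mu_-$.

\emph{The functions $P$ and $Q$ are driven by $x$.} Let $\mathcal L=\partial_s+\eps t(\partial_{I_+}+\partial_{I_-})+X_\eps^{-1}\partial_t$. Along trajectories, $(\mathcal L^jP)'=\mathcal L^{j+1}P+O(|x|)$. The ring of analytic germs in $(s,I_\pm,t,y^0,\eps)$ is Noetherian. So, on a smaller neighborhood, some $\mathcal L^rP$ is a combination of the preceding $\mathcal L^jP$ with bounded coefficients. The same holds for $Q$.

On short intervals we deduce two facts from Lemma~\ref{zeros}.
\begin{itemize}
\item[(i)] On an interval where $x\ne0$, the function $\ph$ has at most $n_0$ zeros.
\item[(ii)] On an interval where $u\equiv0$ or $u\equiv1$, either $x\equiv0$ or $x$ has at most $n_0$ zeros.
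\end{itemize}
For (i), suppose $x>0$; the other case is symmetric. The functions $\ph,-A,-A_1,-A_2$ show that $\ph$ is driven by $0$. If $\ph\equiv0$, then \eqref{planar} and \eqref{adj} give successively $A\equiv0$, $\Lambda\equiv0$ and $B\equiv0$, because $\eps\mu_+\ne0$. This contradicts $\lambda\ne0$. For (ii), with $u\equiv1$ say, the functions $x,P,\mathcal LP,\dots$ show that $x$ is driven by $0$.

Fact (ii) does not involve $\lambda$, and it proves the second part of the Claim. Call \emph{excursion} an interval $(s_1,s_2)$ on which $x\neq0$ and with $x(s_1)=x(s_2)=0$. By (i), it suffices for the first part to bound the number of excursions.

Suppose there is no such bound. Then there are boundary trajectories, with $\eps\ne0$, whose durations tend to zero and whose numbers of excursions tend to infinity or are infinite. Marking left endpoints of excursions gives a rich interval. Every rich subinterval contains excursions and hence zeros of $x$. By (ii) and \eqref{relay}, it also contains a zero of $\ph$.

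Steps 3--6 use only \eqref{planar}, \eqref{relay}, $P+Q\ge c$, the two statements in italics, (i) and (ii). All are preserved by the substitution
$$s\mapsto-s,\qquad\ph\mapsto-\ph,\qquad u\mapsto1-u,\qquad P\leftrightarrow Q.$$
We may therefore reflect time when Lemma~\ref{select} requires it.

\step{Step 3. A one-sided bound for $\ph'$.}
Apply Lemma~\ref{select}. Take the polynomials $\pi_A,\pi_B$ of $A,B$ at a zero of $\ph$ in $J_0$, and let $a,b$ be their dominant terms on $J_1$. With time measured from that zero, \eqref{planar} gives $\|\ph\|_s\le Cs(\|A\|_s+\|B\|_s)$. Lemma~\ref{taylor}(a) then gives
$$|\ph|+|A-\pi_A|+|B-\pi_B|\le Cs(\pi_A^*+\pi_B^*).$$
So on $J_1$ the functions $\ph$, $A-a$ and $B-b$ are all $o(|a|+|b|)$. By (i), $a$ and $b$ are not both zero.

If $|a|\le|b|$ on $J_1$, then $B$ has constant sign and $|A|\le2|B|$. Hence
\begin{equation}\label{oneside}
-(\sign B)\,\ph'\le C(|A|+|\ph|),\qquad |\ph'|\le C(|B|+|\ph|).
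\end{equation}
If $|b|\le|a|$, the same holds with $A,B$ exchanged and a fixed sign in the first inequality. We restrict to $J_1$. There Lemma~\ref{taylor}(b) applies to both $A$ and $B$, with $\xi=\ph$ and any zero of $\ph$ as base point.

\step{Step 4. Reduction to a planar system.}
Since $P+Q>0$, we have $-Q-C|x|\le x'\le P+C|x|$. So Lemma~\ref{taylor}(b) also applies to $P$ and $Q$, with $\xi=x$.

Apply Lemma~\ref{select} a second time, obtaining new intervals $J_0,J_1$. Take the polynomials of $P,Q$ at a zero of $x$ in $J_0$, and those of $A,B$ at a zero of $\ph$ in $J_0$. Let $p,q,a,b$ now denote their dominant terms. On $J_1$,
\begin{equation}\label{mono}
\begin{aligned}
P&=(1+o(1))p+O(|x|),&\qquad Q&=(1+o(1))q+O(|x|),\\
A&=(1+o(1))a+O(|\ph|),& B&=(1+o(1))b+O(|\ph|).
\end{aligned}
\end{equation}
Insert this in \eqref{planar}. A term $O(|x|)$ is $x$ times a bounded measurable function, so it is removed by an integrating factor $1+o(1)$. The same is true for $\ph$. We obtain $\hat x=(1+o(1))x$ and $\hat\ph=(1+o(1))\ph$ with
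\begin{equation}\label{red}
\hat x'=u\tilde p-(1-u)\tilde q,\qquad \hat\ph'=(1-\theta)\tilde b-\theta\tilde a,
\end{equation}
where $\tilde p=(1+o(1))p$, and likewise for $q,a,b$. Each of the four coefficients is positive, negative or zero throughout $J_1$.

\step{Step 5. The trajectory oscillates.}
Evaluating $P+Q\ge c$ at a zero of $x$ shows that $p$ or $q$ is positive. If the other were not positive, $\hat x$ would be monotone and there would be no excursion. Thus $p,q>0$.

Let $(s_1,s_2)$ be an excursion in $J_1$ with $x>0$. By \eqref{red} and \eqref{relay}, $\ph(s_1)\ge0\ge\ph(s_2)$. Since $\hat\ph'=-\tilde a$ on it, $a\geq0$. If $a=0$, then $\ph\equiv0$ there, contrary to (i). So $a>0$ and $\hat\ph$ decreases strictly. It changes sign inside the excursion, since otherwise $\hat x$ would be strictly monotone. Thus $u$ switches exactly once, from $1$ to $0$, and $\ph(s_1)>0>\ph(s_2)$.

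By \eqref{mono}, $x'(s_1)=P>0$ and $x'(s_2)=-Q<0$. Hence a negative excursion starts at $s_2$, provided $x$ has a later zero in $J_1$. Negative excursions are symmetric, and they give $b>0$.

Call \emph{zigzag} a finite run of adjacent excursions of alternating signs, each with exactly one switching between $0$ and $1$, and with $x'\ne0$ at the zeros of $x$. Starting from the first marked excursion, the construction above either continues indefinitely or passes through all later excursions in $J_1$. So there is a zigzag whose number of excursions tends to infinity.

\step{Step 6. A block with almost constant coefficients.}
The zeros of $x$ and $\ph$ cut this zigzag into intervals $L_1,L_2,\dots$ of lengths $\ell_1,\ell_2,\dots$. Start with one on which $x,\ph>0$. Write $p_j$ for the mean of $p$ on $L_j$, and similarly for $q,a,b$. Let $\sim$ denote equality up to a factor $1+o(1)$. Comparing the increments of $\hat x$ and of $\hat\ph$ on consecutive intervals gives
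\begin{equation}\label{cycle}
p_1\ell_1\sim q_2\ell_2,\qquad a_2\ell_2\sim b_3\ell_3,\qquad q_3\ell_3\sim p_4\ell_4,\qquad b_4\ell_4\sim a_5\ell_5,
\end{equation}
and so on with period four. Shifting the index by one gives the same relations with $(a,b,q,p)$ in place of $(p,q,a,b)$. After at most three shifts we may assume, for the purpose of estimating lengths, that $p\le q$ and $a\le b$. Each ratio $p/q$, $a/b$ is either constant in $s$ or $o(1)$. All four monomials are positive and nondecreasing.

By \eqref{cycle},
$$\ell_2\le(1+o(1))\,\ell_1\sup\frac pq,\qquad \ell_3\le(1+o(1))\,\ell_2\sup\frac ab,\qquad
\frac{\ell_4}{\ell_1}\sim R_1\frac{\ell_3}{\ell_2},\qquad\frac{\ell_5}{\ell_1}\sim R_1R_2,$$
where $R_1=p_1q_3/(q_2p_4)$ and $R_2=a_2b_4/(b_3a_5)$. We show that $R_1,R_2\le1+o(1)$.

If $p/q$ is constant, then $R_1=(q_1/q_2)(q_3/q_4)\le1$. If $p/q=o(1)$, then $\ell_2+\ell_3=o(\ell_1)$. Since $\ell_1\le\min L_2$, this gives $q_3\sim q_2$, and we also have $p_1\le p_4$.

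If $a/b$ is constant, then $R_2=(b_2/b_3)(b_4/b_5)\le1$. If $a/b=o(1)$, then $\ell_3/\ell_2=o(1)$, and so $\ell_3+\ell_4=o(\ell_1)$. This gives $b_4\sim b_3$, and we also have $a_2\le a_5$.

Repeating this over successive cycles, we get $\ell_j\le(1+o(1))\ell_1$ for each fixed $j$. Therefore $\max L_j\le(j+1)\max L_1$ eventually. Among the first $M$ groups of $36$ consecutive intervals after $L_1$, one has endpoints in ratio at most $(36M+2)^{1/M}$. Letting $M\to\infty$ slowly, we find a group on which each monomial is constant up to a factor $1+o(1)$.

Return to the original names of the monomials and use \eqref{mono} and \eqref{red}. We have found a zigzag with $17$ excursions, which we call the \emph{block}, and numbers $a_0,b_0>0$ such that on the block
\begin{equation}\label{block}
A=a_0+o(W),\qquad B=b_0+o(W),\qquad|\ph|\le CW\ell .
\end{equation}
Here $W=a_0+b_0$ and $\ell\to0$ is the length of the block. These conclusions are invariant under reflection, so we now restore the original direction of time. They hold for any choice of covectors as in (MP).

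\step{Step 7. A covector of small index.}
Fix one member of the sequence. Restrict it to the long zigzag of Step 5, slightly shortened so that its ends are not zeros of $x$ or switching times. This is still a boundary trajectory. Choose a dense sequence of distinct interior times $\sigma_i$ that are not zeros of $x$ or switching times.

Let $\mathcal E_m$ be the endpoint as a function of small shifts of the switching times and of parameters $\tau_1,\dots,\tau_m$, where $u$ is replaced by $1-u$ on $[\sigma_i,\sigma_i+\tau_i^2]$. All crossings of $x=0$ are transversal, so $\mathcal E_m$ is smooth near the origin. It is not locally open there. By (OM), there is a unit covector that annihilates $D\mathcal E_m(0)$ and whose Hessian has positive index at most $3$. Both conditions are closed, and they pass from $m$ to smaller values. A limit as $m\to\infty$ thus gives a unit covector that satisfies them for every $m$. Transport it backward by the adjoint equation, and call the result $\lambda=(\ph,A,B,\Lambda)$ again.

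The part of the Hessian in the variables $\tau_i$ is diagonal, with entries $2\beta\ph(1-2u)$ evaluated at $\sigma_i$. At most three of these are positive. By density, $\ph(1-2u)\le0$ almost everywhere. Hence $\lambda$ satisfies (MP), and its Hessian with respect to the switching times has positive index at most $3$.

The long zigzags form a rich interval. We apply Steps 3--6 to it with these new covectors and obtain a block satisfying \eqref{block}. On the block $\Lambda'=O(W)$. Integrating the first two equations of \eqref{adj} over it therefore gives
\begin{equation}\label{Lam}
|\mu_\pm\Lambda|\le CW/\ell .
\end{equation}

\step{Step 8. The second variation.}
Shift the switching times linearly in a parameter $\rho$. Let $\zeta$ and $\chi$ be the first and second derivatives of $z$ at $\rho=0$. The value of the Hessian is the final value of $\lambda\cdot\chi$. Between switchings and crossings,
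$$\zeta'=Df\,\zeta,\qquad (\lambda\cdot\chi)'=\lambda\cdot D^2f(\zeta,\zeta)=\ph\,D^2g(\zeta,\zeta)+\frac{2\Lambda(\mu_+\zeta_2+\mu_-\zeta_3)^2}{X_\eps^3}.$$
Let $\sigma(\rho)$ be a switching or crossing time, let $\xi=\sigma'(0)$, and let brackets denote jumps. Differentiating twice the condition that $z$ is continuous at $\sigma(\rho)$ gives
$$[\zeta]=-\xi[f],\qquad[\chi]=-\sigma''(0)[f]-\xi^2[\partial_sf+Df\,f]-2\xi[Df\,\zeta].$$

At a switching, the two vector fields differ only in their first component, and $\ph=0$. So $\lambda$ annihilates $[f]$, $[\partial_sf]$ and $[Df]$, and $\lambda'=-\lambda Df$ has no jump. Hence
\begin{equation}\label{sw}
\lambda\cdot[\chi]=-\xi^2\ph'[g]=-\frac{|\ph'|}{\beta}[\zeta_1]^2,
\end{equation}
where $|\ph'|=A$ if $x>0$ and $|\ph'|=B$ if $x<0$.

At a crossing, $[f]=[\partial_sf]=0$ and $\xi=-\zeta_1/x'$. Also $\lambda[Df]=\sign(x')\,\kappa\,dx$, where $\kappa=A+B+O(|\ph|)$. Hence
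\begin{equation}\label{cr}
\lambda\cdot[\chi]=\frac{\kappa}{|x'|}\,\zeta_1^2,\qquad\text{with }\kappa=(1+o(1))W\text{ on the block.}
\end{equation}

On the block $P$ and $Q$ are constant up to $o(1)$, and both $P+Q$ and $\beta$ equal $\beta_0+o(1)$ for some $\beta_0\ge c$. So one of the two values of $u$ gives $|x'|\le\beta_0/2+o(1)$ at all its crossings. The block contains eight intervals between consecutive switchings on which $u$ has this value. Each contains one crossing, and has one end in $x>0$ and the other in $x<0$.

Given $\eta\in\R^8$, choose the shifts of their endpoints successively so that $\zeta_1$ jumps to $\eta_i$ at the start of the $i$-th interval and to $0$ at its end. Leave the other switchings fixed. The shifts depend linearly and injectively on $\eta$. On the $i$-th interval $\zeta_1=\eta_i+O(\ell|\eta|)$, and between the intervals $\zeta_1=O(\ell|\eta|)$. The other components of $\zeta$ do not jump, so they are $O(\ell|\eta|)$. Three linear conditions on $\eta$ make $\zeta$ vanish after the last interval, and we impose them.

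By \eqref{block}, \eqref{sw} and \eqref{cr}, the crossing and the two ends of the $i$-th interval contribute at least
$$\frac{2W}{\beta_0}\eta_i^2-\frac{a_0+b_0}{\beta_0}\eta_i^2-o(W)|\eta|^2 .$$
The other crossings contribute nonnegative amounts. By \eqref{block} and \eqref{Lam}, the integral term is $O(W\ell^2|\eta|^2)$. The Hessian is therefore at least $(1-o(1))W|\eta|^2/\beta_0$ on a space of dimension at least $5$. This contradicts Step 7 and proves the Claim.

\step{Step 9. Conclusion.}
For fixed $N$, limits of $N$-simple trajectories of \eqref{local} are $N$-simple, also when $\eps$ and the duration vary. Indeed, along a subsequence the arc types are fixed, the junction times converge and the controls converge weakly$^*$. The conditions defining each type pass to the limit.

Let $\eps\ne0$ and consider a solution of \eqref{local} from $z^0$ to $z^1$ on $[0,s_1]$, with $s_1\le h$. Decreasing $h$ and the neighborhood of initial data, we may assume that all solutions used here stay where the Claim holds. Let $\mathcal R(s)$ be the set reachable from $z^0$ at time $s$. It is compact, and continuous in $s$ for the Hausdorff distance. Let $\gamma$ be the solution with $u\equiv0$ and $\gamma(s_1)=z^1$, and put
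$$s_*=\min\{s\in[0,s_1]\mid\gamma(s)\in\mathcal R(s)\}.$$
If $s_*=0$, then $\gamma$ joins $z^0$ to $z^1$. Otherwise, for $s<s_*$, a point of $\mathcal R(s)$ nearest to $\gamma(s)$ is a boundary point. By the Claim it is reached by an $N_0$-simple trajectory. These points tend to $\gamma(s_*)$ as $s\uparrow s_*$, so $\gamma(s_*)$ is reached by an $N_0$-simple trajectory too. Continuing along $\gamma$, we reach $z^1$ with at most $2N_0$ arcs.

Given a solution with $\eps=0$, apply its control to the system with $\eps\neq0$, make this replacement, and let $\eps\to0$. We obtain a $2N_0$-simple solution with the same final values of $s$ and $z$, and hence of $(t,U,y)$.

Finitely many of the neighborhoods of initial data cover $K$, and $\int X\,dt$ is bounded over all trajectories in $K$. Each such trajectory can thus be cut into a bounded number of pieces to which the local result applies. Replacing every piece proves the theorem.\qed

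\noindent{\it Proof of Corollary~\ref{cor}.}
Part (a) follows from Proposition~\ref{exist} and Theorem~\ref{main}.

For (b), enlarge $K$ to a finite union of closed boxes in $\Omega$. There are finitely many arc types, and by \eqref{slide} each corresponds to an analytic vector field on $\Omega$. For some $\delta>0$ their flows are analytic near $[0,\delta]\times K$. After increasing $N$ we may assume that every arc lasts at most $\delta$.

For a fixed sequence of types, consider the conditions that the concatenation stays in $K$ and in the prescribed phases or breakpoints, has $u\in[0,1]$, and is feasible for \eqref{ocp}. They form a first order formula in $\omega^0$ and the durations, in the structure $\R_{\rm an}$ of restricted analytic functions. By (a), the value and the set of optimal types and durations are therefore definable in $\R_{\rm an}$. In this structure every definable family of nonempty sets has a definable selection, and every definable map is analytic on each piece of a finite partition into analytic submanifolds \cite{DM}. This gives (b).\qed

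\begin{remark}\rm
Sliding arcs cannot be omitted. In \eqref{gp}, let $\mu$ be constant and let $v_e$ have its unique maximum at a breakpoint $v_j$. Start with $v=v_j$ at a point where \eqref{slide} lies in $(0,1)$. Take a short horizon, and prescribe the amount of feed used by the sliding trajectory. Since $X(t)$ does not depend on the control, this trajectory is the only one that maximizes ethanol. So the bang-bang conclusion of \cite{GP} does not extend beyond one phase.
\end{remark}

\begin{remark}\rm
The first assertion of Theorem~\ref{main} also holds for piecewise affine systems $\dot z=Mz+\Gamma(v)+u\mathbf b$ in $\R^d$, where $v=\mathbf c\cdot z$, $\mathbf c\cdot\mathbf b>0$, and $\Gamma$ satisfies (H1). Locally $Y=z\bmod\mathbf b$ obeys $\dot Y=M_0Y+e_0+x_+e_++x_-e_-$. In Step 1, perturb $(M_0,e_\pm)$ linearly in $\eps$ so that both pairs are controllable for small $\eps\neq0$. The functions $A=\lambda_Y\cdot e_+$ and $B=\lambda_Y\cdot e_-$ are driven by $\ph$ by the Cayley--Hamilton theorem, and controllability gives (i). In Step 8 the term containing $\Lambda$ is absent, and one uses a longer block with $2d$ intervals in place of eight. The rest is unchanged.
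\end{remark}

\subsection{Multi-input case}\label{multi}

Consider the model of \cite{GP} with glucose and oxygen, no xylose, and $F$ and all kinetic constants equal to $1$. Writing $Y$ for the oxygen concentration, it reads
\begin{equation}\label{gp2}
\begin{gathered}
V\dot G=u_1-G-v_gX,\qquad V\dot Y=u_3-Y-v_oX,\qquad V\dot E=v_eX-E,\\
\dot X=\mu X,\qquad \dot V=1,\qquad v_g=\frac{G}{(1+G)(1+E)},\qquad v_o=\frac Y{1+Y},
\end{gathered}
\end{equation}
with $u_1,u_3\in[0,1]$. Take the network with nonnegative fluxes $v_g,v_o,\mu,v_e,c_0,\dots,c_3$ and balances
$$9\mu-v_g+c_0-c_1=0,\qquad9\mu+v_g-c_2=0,\qquad\tfrac83v_e+v_o-c_3=0,$$
where $c_1\le5/6$, $c_2\le7/6$, $c_3\le1$ and the other fluxes are at most $2$. Maximizing first $\mu$ and then $v_e$ gives
\begin{equation}\label{net}
\mu=\tfrac19\left(1-\left|v_g-\tfrac16\right|\right),\qquad v_e=\tfrac38(1-v_o).
\end{equation}
There are two phases, separated by $v_g=1/6$.

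\begin{theorem}\label{two}
For system \eqref{gp2}, \eqref{net} there are $t_f>0$ and a nonempty open set of initial conditions with the following property. The problem of maximizing $X(t_f)$ subject to $\int_0^{t_f}u_1\,dt=t_f$ has solutions, and along each of them $v_g-1/6$ changes sign infinitely many times.
\end{theorem}

In particular an optimal final state, including the amounts fed, cannot be reached with finitely many changes of phase. The mechanism is that of Fuller's problem with cost $\int|x|\,dt$, see \cite{Ful,Mar}. It appears because oxygen acts on glucose uptake only through ethanol.

\medskip
\proof The constraint forces $u_1\equiv1$, and existence follows as in Proposition~\ref{exist}. With $x=v_g-1/6$, the problem is to minimize $\int_0^{t_f}|x|\,dt$.

\step{Step 1. Coordinates.}
At the point $(G,Y,E,X,V)=(\frac12,\frac18,1,3,1)$ we have $x=\dot G=\dot E=0$ and
$$\dot Y=u_3-\tfrac{11}{24},\qquad\ddot G=-\tfrac1{18},\qquad\ddot E=\tfrac19-\tfrac89\dot Y,\qquad
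\ddot x=\tfrac16\left(\tfrac43\ddot G-\tfrac12\ddot E\right)=\tfrac2{27}\left(u_3-\tfrac34\right).$$
Put $w=(VG,X,V)$. For fixed $w$, the function $x$ determines $E$, and then $\dot x$ determines $Y$. So $(x,\dot x,w)$ are analytic coordinates near this point. In them $\dot w$ is a Lipschitz function of $(x,w)$, and $\ddot x=\alpha+\beta u_3$ with $\alpha,\beta$ Lipschitz. Fix $t_f$ so small that all trajectories starting nearby stay in a bounded region where $\alpha\le-c$ and $\alpha+\beta\ge c$. Every measurable acceleration with values in $[-c,c]$ is then realized by a control.

\step{Step 2. Optimal trajectories reach $x\equiv0$.}
Along an optimal trajectory put $\varrho=|x|^{1/2}+|\dot x|$ and $\mathcal J(t)=\int_t^{t_f}|x|$. One can steer $(x,\dot x)$ to the origin in time $C\varrho$, with $|x|\le C\varrho^2$, and then stay there. By optimality,
$$\mathcal J(t)\le C\varrho(t)^3.$$
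Since $\ddot x$ is bounded, Taylor's formula gives, for small $\delta>0$ and $t\le t_f/2$,
$$\mathcal J(t)-\mathcal J(t+\delta\varrho(t))\ge(c\delta^2-C\delta^3)\varrho(t)^3.$$
Fix $\delta$ so that the coefficient is positive and $\delta\varrho\le t_f/2$. Let $t_0=0$ and $t_{j+1}=t_j+\delta\varrho(t_j)$. As long as $t_j\le t_f/2$, the two inequalities show that $\mathcal J(t_j)$ is comparable to $\varrho(t_j)^3$ and decreases geometrically. Hence $t_{j+1}\le C\varrho(0)$.

We take initial conditions near the point above with $0<\varrho(0)<t_f/(2C)$. Then the $t_j$ converge, and $\mathcal J$ vanishes at their limit. So there is a least time $t_*\in(0,t_f)$ such that $x\equiv0$ on $[t_*,t_f]$.

\step{Step 3. The sign of $x$ alternates before $t_*$.}
The maximum principle for a free endpoint \cite[Theorem 5.2.1]{Cl} gives a covector $(\lambda_1,\lambda_2,\lambda_w)$ that vanishes at $t_f$ and satisfies
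$$\dot\lambda_1=\sigma+O(|\lambda_2|+|\lambda_w|),\qquad\dot\lambda_2=-\lambda_1+O(|\lambda_2|),\qquad\dot\lambda_w=O(|\lambda_2|+|\lambda_w|).$$
Here $|\sigma|\le1$, $\sigma=\sign\,x$ where $x\ne0$, and $u_3$ maximizes $\lambda_2u_3$.

The derivative of an absolutely continuous function vanishes almost everywhere on its zero set. So almost everywhere on $\{x=0\}$ we have successively $\ddot x=0$, $0<u_3<1$, $\lambda_2=0$, $\lambda_1=0$ and $\dot\lambda_1=0$. By Gronwall's inequality, the whole covector vanishes on $[t_*,t_f]$.

Suppose $x\ge0$ on a left neighborhood of $t_*$. Close to $t_*$ we have $\dot\lambda_1\ge1/2$ where $x>0$, and $\dot\lambda_1=0$ almost everywhere else. By the minimality of $t_*$, it follows that $\lambda_1<0$ just before $t_*$. The second adjoint equation then gives $\lambda_2<0$. Thus $u_3=0$ and $\ddot x\le-c$ there. Since $x(t_*)=\dot x(t_*)=0$, this forces $x<0$, a contradiction. The case $x\le0$ is symmetric. Hence $x$ takes both signs in every left neighborhood of $t_*$.\qed

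\section{Conclusions}\label{concl}

For one limiting substrate, the fully coupled problem of \cite{GP} is finite dimensional for every network. It suffices to optimize the order and durations of boundedly many arcs of no feed, maximal feed, and feed holding the cells at a breakpoint of the linear program. Theorem~\ref{main} can also be applied stage by stage to protocols that change $\Gamma$ a prescribed number of times. This covers the switch from aerobic to anaerobic growth on glucose studied in \cite{HHM}, where dissolved oxygen is held at set points, now with the glucose feed left free.

The proof does not give an explicit value of $N$, and it provides one optimal control of this form without describing all of them. It would be useful to know how $N$ grows with the number of phases.

When oxygen is a second dynamic substrate, Theorem~\ref{two} shows that no such reduction holds for all costs and targets. Necessary conditions for that case must allow infinitely many changes of location. Our example maximizes biomass with a prescribed glucose budget. We have not determined whether maximizing ethanol under a single shared budget can also force infinitely many changes of phase.

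\end{document}
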